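# A Direct Proof that Substitutes Valuations are Closed under Satiation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theorem of Bing, Lehmann and Milgrom says that the $k$-satiation of a substitutes valuation is substitutes. We derive it from the definition alone, by replacing the limit of $k$ items with a uniform surcharge on prices. No characterization of substitutes valuations is needed.

**Keywords:** substitutes, gross substitutes, satiation

## 1. BACKGROUND

Let $\Omega$ be a finite set of items, whose subsets are called bundles. A *valuation* is a monotonic real function $v$ on bundles with $v(\emptyset)=0$. At prices $p\in\mathbb R^\Omega$, a bundle $A$ costs $p(A)=\sum_{i\in A}p_i$ and has utility $u_p(A)=v(A)-p(A)$. It is *preferred* if its utility is maximal. Following Kelso and Crawford [9], $v$ is *substitutes* if an item that lies in some preferred bundle still lies in one after the price of another item is raised. For an integer $k\ge0$, the *$k$-satiation* of $v$ is the valuation

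$$v_k(A)=\max\{v(B): B\subseteq A,\ |B|\le k\}.$$

In [6], Gul and Stacchetti observed that $v_k$ is substitutes when $v$ is additive or additively concave. In [2, Theorem 2], Bing, Lehmann and Milgrom extended this to every substitutes $v$. Their extended abstract omits the proof, and we have not seen its full version. The other routes we know begin with a theorem that replaces the definition by an equivalent condition.

- Hajek [7, Corollary 19] uses the characterization by submodularity and a condition on triples of items. He obtains the result, one bundle size at a time, from the convergence proof of an algorithm that generates valuations.
- One may pass to M$^\natural$-concave functions by the theorem of Fujishige and Yang [5], and then apply closure properties of those functions [12].
- Kojima, Sun and Yu [10] determine all the constraints on bundles that preserve substitutes, and a ceiling on size is one of them. Their appendix starts from the equivalence of substitutes with the single improvement property and with a monotone substitutes condition.

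The proof below needs none of these equivalences, nor even the submodularity of $v$. It invokes the hypothesis once, in Lemma 1. Sections 2 to 4 contain the whole proof, and the citations there serve only to give credit. The facts about demand that we meet on the way are known. The contribution is a short path through them from the definition to the theorem.

From now on $v$ is a substitutes valuation and $k$ is fixed. The word *preferred* refers to $v$, and *$k$-preferred* refers to $v_k$.

## 2. TWO-WAY TIES

**LEMMA 1.** *If, at some positive prices, $A$ and $B$ are the only preferred bundles, then $|A\setminus B|\le1$ and $|B\setminus A|\le1$.*

*Proof.* Suppose $i$ and $j$ are distinct items of $A\setminus B$. Raising the price of $j$ makes $B$ the only preferred bundle, and $B$ does not contain $i$. This contradicts the substitutes property. The second inequality is symmetric. ∎

This is the easy half of the description of substitutes by the directions in which demand may change [1, 3].

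## 3. UNIFORM SURCHARGES

Think of a firm that may hire at most $k$ workers. Instead of enforcing the limit, charge it a fee $t$ per worker, and increase the fee until the firm complies. We show that, barring coincidences, the workers leave one at a time, and the firm ends up with the team it would have chosen under the limit. The fee is the usual Lagrange multiplier.

Write $p+t$ for the prices obtained by adding $t$ to every coordinate of $p$. Each bundle $A$ defines a line

$$t\mapsto u_{p+t}(A)=u_p(A)-t|A|.$$

Call $p$ *generic* if these lines have distinct values at $t=0$ and no three of them share a point.

The non-generic prices lie in finitely many hyperplanes. Indeed, for $A\ne B$, the condition $u_p(A)=u_p(B)$ is a nontrivial affine equation in $p$. If no such equation holds and three lines share a point, their bundles have distinct sizes, say $|A|<|B|<|C|$, and

$$(|C|-|B|)\,u_p(A)+(|B|-|A|)\,u_p(C)=(|C|-|A|)\,u_p(B).$$

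This equation is also nontrivial, since the price of an item of $C\setminus A$ does not cancel.

**LEMMA 2.** *Let $p$ be positive and generic.*

1. *As $t$ grows from $0$, the bundle preferred at $p+t$ is unique except at finitely many values $t>0$. Across each of these it loses one item and gains none, until it is empty.*
2. *Let $C(p)$ be the first bundle of this chain with at most $k$ items. Then $C(p)$ is the only $k$-preferred bundle at $p$.*

*Proof.* Consider the upper envelope of the lines for $t\ge 0$. Away from its corners, a single bundle is preferred. At a corner exactly two are: the bundle $A$ preferred just before and the bundle $B$ preferred just after. Comparing slopes gives $|B|<|A|$, and Lemma 1 gives $|A\setminus B|\le1$. So $B$ is $A$ with one item removed. For large $t$ the empty bundle is preferred. This proves part 1.

The bundle $C=C(p)$ either starts the chain or has exactly $k$ items. In both cases it is the only preferred bundle at $p+t$ for some $t\ge0$ with $t|C|=tk$. Every other bundle $S$ with $|S|\le k$ therefore satisfies

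$$u_p(S)\le u_{p+t}(S)+tk<u_{p+t}(C)+tk=u_p(C).$$

Given any bundle $T$, choose $S\subseteq T$ with $|S|\le k$ and $v(S)=v_k(T)$. Since prices are positive,

$$v_k(T)-p(T)\le u_p(S)\le u_p(C)=v_k(C)-p(C),$$

with equality throughout only if $T=S=C$. ∎

Segal-Halevi, Hassidim and Aumann [13, Lemmas 4.1 and 5.1] derive from M$^\natural$-concavity that demand is nested under uniform price changes. Such chains also underlie the greedy algorithm of Dress and Terhalle [4].

## 4. K-SATIATION

Suppose now that worker $j$ asks for a higher wage. If the fee stays fixed, the firm keeps its other workers and its team does not grow, so it still respects the limit. The fee may then be lowered as far as the limit allows, and this only adds workers. The next lemma makes these two steps precise.

**LEMMA 3.** *Let $p\le q$ be positive generic prices that agree on all items other than $j$. Then $C(p)\setminus\{j\}\subseteq C(q)$.*

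*Proof.* Put $A=C(p)$. By Lemma 2, $A$ is the only preferred bundle at $p+t$ for all $t\ge0$ in an interval of positive length. Choose $t$ in this interval so that a single bundle $B$ is preferred at $q+t$. We claim that

$$A\setminus\{j\}\subseteq B\quad\text{and}\quad |B|\le|A|. \tag{1}$$

This is clear if $B=A$. Otherwise $B$ overtakes $A$ as the price of $j$ rises from $p_j+t$ to $q_j+t$, so $j\in A\setminus B$. This rise does not affect the ranking among bundles with $j$, or among bundles without $j$. Thus $A$ is, throughout, the unique best bundle of the first kind, and $B$ the unique best of the second. When they tie, they are the only preferred bundles. Lemma 1 gives $A\setminus B=\{j\}$ and $|B\setminus A|\le1$, which proves (1).

Now $B$ belongs to the chain of $q$ and has at most $k$ items. Hence $A\setminus\{j\}\subseteq B\subseteq C(q)$. ∎

The inequality in (1) is an instance of Hatfield and Milgrom's law of aggregate demand [8]. It remains to pass from positive generic prices to all prices.

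**THEOREM 1** (Bing, Lehmann and Milgrom). *For every substitutes valuation $v$ and every integer $k\ge0$, the valuation $v_k$ is substitutes.*

*Proof.* Call a set of items *demanded* if some $k$-preferred bundle contains it. Let $p\le q$ be real prices that agree on all items other than $j$, and let $I\subseteq\Omega\setminus\{j\}$ be demanded at $p$. We show that $I$ is demanded at $q$. The theorem is the case $|I|=1$.

Since $v_k$ is monotonic, a $k$-preferred bundle remains so when all items of nonpositive price are added to it. The ranking of the bundles that contain all those items is unchanged if their prices are set to $0$. So replacing negative prices by $0$ does not change which sets are demanded, and we may assume $p,q\ge0$. Likewise we may delete from $I$ its items of price $0$, which are the same at $p$ and at $q$.

Suppose $I$ is not demanded at $q$. In both vectors, lower the price of every item of $I$ by a small $\varepsilon>0$, keeping these prices positive. The bundles that contain $I$ gain more than all the others, so now *every* $k$-preferred bundle at $p$ contains $I$. If $\varepsilon$ is small enough, it is still true that *none* at $q$ does.

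Both statements are strict inequalities between the best utility of a bundle that contains $I$ and the best utility of one that does not. They therefore survive the addition of the same small positive vector to $p$ and $q$. Choosing that vector outside finitely many hyperplanes makes both $p$ and $q$ positive and generic. Then Lemmas 2 and 3 give

$$I\subseteq C(p)\setminus\{j\}\subseteq C(q),$$

and $C(q)$ is $k$-preferred at $q$, a contradiction. ∎

The proof covers the usual variants of the definition. It uses the hypothesis only for single items and positive prices, and it reaches the conclusion for sets of items and all real prices. Raising prices one at a time gives the bundle form of the condition in [9]: after any increase of prices, the items of a $k$-preferred bundle whose prices did not move lie together in some $k$-preferred bundle.

## 5. H-PRESENTATIONS

For completeness we recall the application made in [2], with the argument given there. An *H-presentation* consists of:

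- a finite set $U$ of units, and a value for each item in each unit;
- a family $\mathcal H$ of nonempty subsets of $U$, any two of which are disjoint or nested;
- an integer $b_h\ge0$ for each $h\in\mathcal H$.

The value of a bundle is the largest total obtainable by placing some of its items in units, one unit per item, with at most $b_h$ items placed within each $h\in\mathcal H$.

This application uses one outside result, due to Lehmann, Lehmann and Nisan [11, Theorem 5]: if $w$ and $w'$ are substitutes, so is their convolution $A\mapsto\max_{B\subseteq A}\big(w(B)+w'(A\setminus B)\big)$.

**COROLLARY 1** ([2, Theorem 3]). *Every H-presentation defines a substitutes valuation.*

*Proof.* Items may be left unplaced, so negative values may be replaced by $0$. Add $U$ and the singletons to $\mathcal H$, with bound $|\Omega|$, if they are missing. Let $w_h$ be the valuation defined by the units of $h$ and the bounds $b_{h'}$ with $h'\subseteq h$.

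If $h$ is a singleton, $w_h$ is the $b_h$-satiation of an additive valuation. An additive valuation is substitutes, since the demand for an item depends only on its own price. Otherwise, the maximal members $h'\subsetneq h$ of $\mathcal H$ partition $h$, and $w_h$ is the $b_h$-satiation of the convolution of the $w_{h'}$. By induction, using Theorem 1 and the result just quoted, every $w_h$ is substitutes. In particular $w_U$ is. ∎

## 6. REFERENCES

Numbered results of [7], [11] and [13] refer to the arXiv versions.

[1] E. Baldwin and P. Klemperer. Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities. *Econometrica*, 87(3):867–932, 2019.

[2] M. Bing, D. Lehmann, and P. Milgrom. Presentation and structure of substitutes valuations. In *Proceedings of the 5th ACM Conference on Electronic Commerce*, pages 238–239, 2004.

[3] V. Danilov, G. Koshevoy, and C. Lang. Gross substitution, discrete convexity, and submodularity. *Discrete Applied Mathematics*, 131(2):283–298, 2003.

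[4] A. W. M. Dress and W. Terhalle. Well-layered maps: a class of greedily optimizable set functions. *Applied Mathematics Letters*, 8(5):77–80, 1995.

[5] S. Fujishige and Z. Yang. A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research*, 28(3):463–469, 2003.

[6] F. Gul and E. Stacchetti. Walrasian equilibrium with gross substitutes. *Journal of Economic Theory*, 87:95–124, 1999.

[7] B. Hajek. Substitute valuations: generation and structure. *Performance Evaluation*, 65, 2008. arXiv:0712.3870.

[8] J. W. Hatfield and P. Milgrom. Matching with contracts. *American Economic Review*, 95(4):913–935, 2005.

[9] A. S. Kelso and V. P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 50:1483–1504, 1982.

[10] F. Kojima, N. Sun, and N. N. Yu. Job matching under constraints. *American Economic Review*, 110(9):2935–2947, 2020, with online appendix.

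[11] B. Lehmann, D. Lehmann, and N. Nisan. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior*, 55(2):270–296, 2006. arXiv:cs/0202015.

[12] K. Murota. *Discrete Convex Analysis*. SIAM, Philadelphia, 2003.

[13] E. Segal-Halevi, A. Hassidim, and Y. Aumann. Demand-flow of agents with gross-substitute valuations. *Operations Research Letters*, 44, 2016. arXiv:1607.01989.
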